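# The Linearized Augmented Lagrangian Method with Adaptively Restarted Continuation Has No Accelerated Worst-Case Linear Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nien and Fessler speed up the linearized augmented Lagrangian (AL) method for regularized least squares by lowering its penalty parameter toward a floor $\rho_{\min}$ and resetting it whenever an inner-product test detects oscillation. The design aims at an iteration count proportional to $\sqrt\kappa$, where $\kappa$ is the condition number. We determine its worst-case linear rate for one subset, exact proximal steps, and $\rho_{\min}\le1/3$. On strongly convex costs, the asymptotic number of iterations per digit is $\Theta(\kappa+1/\rho_{\min})$, so no such floor improves on the worst case of the proximal gradient method. Without a floor, convergence can be sublinear on a well-conditioned three-pixel problem. The test also fails on unregularized quadratics. For large $\kappa$ and $\rho_{\min}\le c/\sqrt\kappa$, it can stay silent forever in infinite dimension, or for $N$ iterations in dimension $N+4$. For large $\kappa$ and in the same dimensions, this also happens to the function and gradient restarts of O'Donoghue and Candès. In infinite dimension, their method can therefore be asymptotically twice as slow as gradient descent.

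## I. Introduction

Statistical reconstruction in X-ray computed tomography (CT) leads to very large regularized least-squares problems. Each gradient costs a forward and a back-projection, and the strong convexity constant is unknown. Methods that accelerate without this constant are therefore valuable.

Nien and Fessler [1] proposed one, based on the linearized augmented Lagrangian (AL) method. Their *downward continuation* lowers the penalty parameter roughly as $\pi/k$ and restarts the schedule when a test fires. By studying the slowest eigencomponent of a quadratic, they predict a restart about every $(\pi/2)\sqrt\kappa$ iterations, just as the parameter reaches its best fixed value. They leave the convergence rate open. Their argument for convergence uses a result for non-increasing penalties, which does not cover repeated restarts. A later over-relaxed method [2] uses a similar schedule, but its rate theorems concern fixed penalties.

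The test is adapted from the function and gradient restarts of O'Donoghue and Candès [3], whose acceleration on quadratics is also explained through a dominant eigencomponent [3], [4]. Rigorous results for such tests include linear convergence of a related speed restart in continuous time [5], guarantees in one dimension [6], and global linear convergence without an accelerated rate [7]. Other restart rules, which estimate the growth constant, do have accelerated guarantees [8], [9]. The rule in [9] attains the optimal order $\sqrt\kappa\log(1/\varepsilon)$ [10]. It is also known that an unrestarted fast gradient method can be locally slower than gradient descent [11]. We know of no earlier proof that the tests in [3] can miss this slowdown forever on a strongly convex quadratic.

This paper bounds the worst-case linear rate of the one-subset method of [1] from above and below, with exponents that agree within a factor of two. The iteration count is at least of order $\kappa$, so a factor $\sqrt\kappa$ remains to be gained, and tuning the floor cannot gain it. We then show that the single-component prediction fails even without a regularizer. Many components can oscillate out of phase, so that their sum never triggers the test.

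Section II recalls the method and proves an upper bound. Section III states the lower bounds, Section IV discusses their scope, and Section V concludes. All proofs are in the supplementary material.

## II. Background

### A. Linearized AL method with downward continuation

Consider
$$
\hat x\in\arg\min_x\{\Psi(x)\triangleq\ell(x)+h(x)\},\qquad \ell(x)\triangleq\tfrac12\|y-Ax\|^2,
$$
where $h$ is closed, proper and convex, and a minimizer exists. Spaces are finite-dimensional unless stated otherwise. Let $L\ge\|A\|^2$ be positive. Starting from $g^{(0)}=\nabla\ell(x^{(0)})$, the one-subset method of [1] is
$$
\begin{cases}
s^{(k+1)}=\rho_k\nabla\ell(x^{(k)})+(1-\rho_k)g^{(k)},\\[2pt]
x^{(k+1)}=\operatorname{prox}_{h/(\rho_kL)}\big(x^{(k)}-s^{(k+1)}/(\rho_kL)\big),\\[2pt]
g^{(k+1)}=\big(\rho_k\nabla\ell(x^{(k+1)})+g^{(k)}\big)/(1+\rho_k).
\end{cases}\tag{1}
$$
The choice $\rho_k\equiv1$ gives the proximal gradient method (ISTA). Downward continuation uses $\rho_k=\bar\rho_{l_k}$, where
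$$
\bar\rho_0=1,\qquad
\bar\rho_l=\max\Big\{\tfrac{\pi}{l+1}\sqrt{1-\big(\tfrac{\pi}{2l+2}\big)^2},\ \rho_{\min}\Big\}\quad(l\ge1).\tag{2}
$$
The counter starts at $l_0=0$ and is controlled by
$$
\xi(k)\triangleq\big\langle g^{(k)}-\nabla\ell(x^{(k+1)}),\ \nabla\ell(x^{(k+1)})-\nabla\ell(x^{(k)})\big\rangle .\tag{3}
$$
If $\xi(k)>0$, the test *fires* and $l_{k+1}=0$. Otherwise $l_{k+1}=l_k+1$. As in [1], a restart changes only the counter.

We assume $0\le\rho_{\min}\le1/3$ throughout; the value used in [1] is $10^{-3}$. For a strong convexity constant $\mu\in(0,L)$, we write $q\triangleq\mu/L$ and $\kappa\triangleq1/q$.

### B. Convergence properties with arbitrary restarts

The upper bound does not depend on when restarts occur.

**Theorem 1.** *Run (1)–(2), resetting the counter at arbitrary iterations. Then*
$$
\sum_{k\ge1}\big(\Psi(x^{(k)})-\Psi(\hat x)\big)\le\tfrac L2\|x^{(0)}-\hat x\|^2,
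$$
*and if $\rho_{\min}>0$, the iterates converge to a minimizer. If $\Psi$ is $\mu$-strongly convex, then*
$$
\|x^{(k)}-\hat x\|\le2(1+\delta)^{-k}\|x^{(0)}-\hat x\|\tag{4}
$$
*with $\delta=\frac12\min\{q,\rho_{\min}\}$. If $h$ itself is $\mu$-strongly convex, (4) holds with $\delta=\min\{q,\rho_{\min}/2\}$.*

Theorem 1 confirms the convergence asserted in [1], but its rate is not accelerated. We next show that the test (3) cannot improve its order.

## III. Lower bounds

### A. Regularized problems

The test can fire too often, or not at all.

**Theorem 2.** *Fix $q\in(0,1)$ and $\rho_{\min}\in[0,1/3]$. For the method (1)–(3), there are problems and starting points with the following properties.*

*(a) There are two pixels and $h=\frac\mu2\|\cdot\|^2$. The test fires at every sufficiently late iteration, and $\|x^{(k)}-\hat x\|\ge c(1+q)^{-k}$ for some $c>0$.*

*(b) Provided $q$ is below an absolute constant, there are two pixels, $A'A\succeq\mu I$, and $h$ is finite and convex. The test fires at every second iteration, and $\|x^{(k)}-\hat x\|\ge c(1-1.04q)^k$ for some $c>0$.*

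*(c) For any given $\beta\ge2$, there are three pixels, $A'A\succeq\mu I$, and $h$ is $\frac{\beta L}2\|\cdot\|^2$ with the constraint $x\ge0$. The test never fires, and*
$$
\liminf_{k\to\infty}\|x^{(k)}-\hat x\|^{1/k}\ge\frac{1-\rho_{\min}/\beta}{1+\rho_{\min}} .
$$
*If $\rho_{\min}=0$, then $\|x^{(k)}-\hat x\|\ge c\,k^{-\pi(1+1/\beta)}$ for some $c>0$ and all $k\ge1$.*

In (a), the slow pixel lies in the null space of $A$. Part (b) shows that excluding such pixels does not restore acceleration. In (c), ISTA contracts the error by at least a factor of three per iteration. The continuation fails there because $g^{(k)}$ retains a trace of the pixels that were clamped to zero, and this trace fixes the sign of (3).

Let $r^\star$ be the supremum of $\limsup_k\|x^{(k)}-\hat x\|^{1/k}$ over all starting points and all problems with $\|A\|^2\le L$ and $\mu$-strongly convex $\Psi$. Combining Theorem 1 with Theorem 2(a) and (c), and letting $\beta\to\infty$, gives the following.

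**Corollary.** *With $m=\min\{q,\rho_{\min}\}$,*
$$
\frac1{1+m}\le r^\star\le\frac1{1+m/2}.
$$
*If $\rho_{\min}\ge2q$, the supremum over problems with $\mu$-strongly convex $h$ is exactly $1/(1+q)$.*

The last value is also the worst-case factor of ISTA.

### B. Unregularized quadratics

The test was derived for $h=0$ and $A'A\succ0$. It can fail in that setting too.

**Theorem 3.** *There are absolute constants $c,q_0>0$ such that the following holds whenever $0<q\le q_0$ and $0\le\rho_{\min}\le c\sqrt q$. Let $A'A$ be multiplication by $\lambda$ on $L^2([\mu,L],d\lambda)$, and let $y=0$ and $h=0$. For some $x^{(0)}\ne0$, the test (3) never fires,*
$$
\lim_{k\to\infty}\|x^{(k)}\|^{1/k}=\sqrt{\frac{1-q}{1+\rho_{\min}}},\tag{5}
$$
*and, for every $k$,*
$$
\|x^{(k)}\|\ge\frac{c}{(1+k\sqrt q)^2}\Big(\frac{1-2q}{1+\rho_{\min}}\Big)^{k/2}\|x^{(0)}\|.\tag{6}
$$
*For every $N$, there is also a diagonal problem of dimension $N+4$, with extreme eigenvalues $\mu$ and $L$, and a nonzero starting point, for which the test does not fire for $k<N$ and (6) holds for $k\le N$.*

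Each eigencomponent contributes to (3) a large oscillation around a small negative mean. The proof spreads the initial error smoothly over a band of eigenvalues. The oscillations then cancel, while the means add.

The same proof applies to the fast gradient method [12], [13]:
$$
w^{(k+1)}=z^{(k)}-\tfrac1L\nabla\ell(z^{(k)}),\qquad
z^{(k+1)}=w^{(k+1)}+\tfrac{t_k-1}{t_{k+1}}\big(w^{(k+1)}-w^{(k)}\big).\tag{7}
$$
Here $z^{(0)}=w^{(0)}$, $t_0=1$, and either $t_{k+1}=\frac12\big(1+\sqrt{1+4t_k^2}\big)$ or $t_k=(k+2)/2$. The function scheme of [3] restarts when $\ell(w^{(k+1)})>\ell(w^{(k)})$. The gradient scheme restarts when $\langle\nabla\ell(z^{(k)}),w^{(k+1)}-w^{(k)}\rangle>0$.

**Theorem 4.** *Theorem 3, including its finite-dimensional statement, holds for (7) with either restart scheme, with $w^{(k)}$ in place of $x^{(k)}$ and $\rho_{\min}=0$ in (5) and (6).*

The factor $\sqrt{1-q}$ requires twice as many iterations per digit as the factor $1-q$ of gradient descent.

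The loss also appears at finite accuracy. If $\rho_{\min}\le q$ and $q$ is small, the inequality $1+k\sqrt q\le q^{-1/2}e^{qk}$ shows that the right side of (6) is at least $cqe^{-4qk}\|x^{(0)}\|$. Reaching relative error $\varepsilon\le\kappa^{-2}$ then takes $\Omega(\kappa\log(1/\varepsilon))$ iterations, for both methods.

## IV. Scope of the results

Theorems 3 and 4 depend only on how the energy of the initial error is distributed over the spectrum. They therefore also apply to the idealized parallel-beam CT model, in which $A'A$ is a Fourier multiplier proportional to $1/|f|$, restricted to an annulus of frequencies. A suitable radial initial error realizes the required distribution.

Until the first restart, each test is linear in that distribution. Hence every positive mixture of our distributions, for parameters $q'\in[q,q_0]$, is silent too.

For $h=0$, our dimension grows with the number of silent iterations, and we claim nothing about asymptotic rates in a fixed dimension. We have not estimated $c$ and $q_0$ numerically. Theorem 2(a) and (b) use the convention that $g$ is not reset, whereas the other lower bounds do not depend on what a restart does. All results concern one subset and exact proximal steps. They do not contradict the early-iteration speedups reported in [1].

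## V. Conclusion

With one subset, exact proximal steps and $0<\rho_{\min}\le1/3$, downward continuation converges under arbitrary restarts. With the test of [1], its worst-case asymptotic cost on strongly convex problems is $\Theta(\kappa+1/\rho_{\min})$ iterations per digit. The two tests of [3] likewise admit no dimension-free accelerated linear rate, even on quadratics. It would be useful to know the smallest dimension in which these tests can stay silent for $N$ iterations on an unregularized quadratic.

---

# Supplementary Material

Dividing $\Psi$ by $L$, we assume $L=1$. Put $H=A'A$, $G=I-H$, $t_k=1/\rho_k$ and $e_k=x^{(k)}-\hat x$. Define
$$
w_0=e_0,\qquad w_{k+1}=\frac{e_{k+1}+t_kw_k}{1+t_k}.
$$
Then $g^{(k)}=\nabla\ell(\hat x)+Hw_k$, and (1) and (3) become
$$
e_{k+1}+t_kv_{k+1}=Ge_k-(t_k-1)Hw_k,\qquad v_{k+1}\in\partial h(x^{(k+1)})+\nabla\ell(\hat x),\tag{S1}
$$
$$
\xi(k)=\langle w_k-e_{k+1},H^2(e_{k+1}-e_k)\rangle .
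$$

The sequence $1/\bar\rho_l$ is non-decreasing, and $1<1/\bar\rho_1<1.03$. Without the floor, the binomial series shows that $1/\bar\rho_l-(l+1)/\pi$ decreases for $l\ge1$. Consequently, for any restart times,
$$
1\le t_{k+1}\le t_k+1/\pi,\qquad \rho_{\min}t_k\le1 .
$$

## S-I. Convergence analysis

### Proof of Theorem 1

We use a primal-dual energy in the spirit of [14]. Write $t=t_k$ and $P_k=t_k^2-t_k+1$. Since $t_{k+1}\le t+\frac13$, we have $P_{k+1}\le t^2-\frac t3+\frac79$. We claim that
$$
(1+\delta)^2P_{k+1}\le t(1+t)\qquad\text{for }0\le\delta\le\rho_{\min}/2 .\tag{S2}
$$
For $1\le t\le3$, use $\delta\le\frac16$. The convex function $\frac{49}{36}(t^2-\frac t3+\frac79)-t^2-t$ is negative at $t=1$ and $t=3$, hence between them. For $t\ge3$, use $\delta\le1/(2t)$ and
$$
t^2+t-\big(1+\tfrac1{2t}\big)^2\big(t^2-\tfrac t3+\tfrac79\big)
=\tfrac t3-\tfrac{25}{36}-\tfrac{25}{36t}-\tfrac7{36t^2}>0 .
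$$

Convexity of $h$ and optimality of $\hat x$ give $\langle v_{k+1},e_{k+1}\rangle\ge0$ and
$$
D_{k+1}\triangleq\langle v_{k+1},e_{k+1}\rangle+\tfrac12\|Ae_{k+1}\|^2\ge\Psi(x^{(k+1)})-\Psi(\hat x).
$$
Take the inner product of (S1) with $2e_{k+1}$ and use $t\ge1$:
$$
2\|e_{k+1}\|_G^2-2\langle Ge_k,e_{k+1}\rangle+2D_{k+1}+\|Ae_{k+1}\|^2+2(t-1)\langle Ae_{k+1},Aw_k\rangle\le0 .
$$
The last two terms on the left sum to
$$
t(1+t)\|Aw_{k+1}\|^2-P_k\|Aw_k\|^2+\tfrac1{1+t}\|A(e_{k+1}-w_k)\|^2 .
$$
Let $E_k=\|e_k\|_G^2+(1+\delta)P_k\|Aw_k\|^2$. Young's inequality yields
$$
(1-\delta)\|e_{k+1}\|_G^2+2D_{k+1}+t(1+t)\|Aw_{k+1}\|^2\le\frac{E_k}{1+\delta}.\tag{S3}
$$
The block matrix $[G^{1/2}\ \ A']$ has norm one, so (S1) also gives
$$
\|e_{k+1}\|^2\le\|Ge_k-(t-1)Hw_k\|^2\le\|e_k\|_G^2+(t-1)^2\|Aw_k\|^2\le E_k .\tag{S4}
$$

First take $\delta=0$. Since $t(1+t)-P_{k+1}\ge\frac59$,
$$
E_{k+1}+2D_{k+1}+\tfrac59\|Aw_{k+1}\|^2\le E_k,\qquad E_0=\|e_0\|^2 .
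$$
This proves the summability claim and shows that $Aw_k\to0$. By (S4) the iterates are bounded, and their cluster points are minimizers. Choose $\hat x$ to be one of them. If $\rho_{\min}>0$, then $P_k$ is bounded, so $E_k\to0$ along a subsequence. Monotonicity of $E_k$ and (S4) give $x^{(k)}\to\hat x$.

Finally, $D_{k+1}\ge\frac q2\|e_{k+1}\|^2$ if $\Psi$ is $q$-strongly convex, and $D_{k+1}\ge q\|e_{k+1}\|^2$ if $h$ is. In each case the stated $\delta$ satisfies $D_{k+1}\ge\delta\|e_{k+1}\|_G^2$. Then (S2) and (S3) give $E_{k+1}\le(1+\delta)^{-2}E_k$. Now (4) follows from (S4), $E_0\le(1+\delta)\|e_0\|^2$ and $(1+\delta)^{3/2}\le2$. ∎

## S-II. Regularized examples

### A. Proof of Theorem 2(a)

Take $A=[\,0\ \ \sqrt{1-z}\,]$, $y=0$ and $x^{(0)}=(1,1)$, so that $\hat x=0$. The first pixel is divided by $1+t_kq$ at each iteration and does not affect $\xi$. Write $x_k,w_k$ for the second components. Then
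$$
(1+t_kq)x_{k+1}=zx_k-(1-z)(t_k-1)w_k,
$$
and $\xi(k)$ has the sign of $(w_k-x_{k+1})(x_{k+1}-x_k)$.

First set $z=0$ and suppress restarts. By induction, $0<w_{k+1}\le w_k/(1+\rho_k)$, so $w_k\to0$. Moreover $x_1=0$, $x_k<0$ for $k\ge2$, and $|x_{k+1}|\le w_k/q\to0$. Hence $\xi(0)$ and $\xi(1)$ are negative, and $\xi(K)>0$ for some $K\ge2$.

By continuity, for all small $z>0$ the test first fires at some $k\in[2,K]$. With $n=k+1$, we have $-C\le x_n<0$ and $w_n\ge c>0$, where $c,C$ do not depend on $z$.

Put $\zeta=z/(1+q)$. As long as $t=1$ is used from iteration $n$ on,
$$
x_{n+j}=\zeta^jx_n,\qquad
2^jw_{n+j}=w_n+x_n\sum_{i=1}^j2^{i-1}\zeta^i\ge c-\frac{C\zeta}{1-2\zeta}.
$$
For small $z$ the last expression is positive. Thus $x$ is negative and strictly increasing while $w$ is positive, so the test fires again at every step. From then on, the first pixel contracts by exactly $1/(1+q)$. ∎

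### B. Proof of Theorem 2(b)

Take $H=\operatorname{diag}(q,\frac12)$ and $y=0$. We prescribe a trajectory and then construct $h$ by convex interpolation, as in [15]. Let $t_k=1$ for even $k$ and $t_k=1/\bar\rho_1<1.03$ for odd $k$. Set $\theta=15q^2$ and $\gamma=96\theta^2/q^2=O(q^2)$. Write $x^{(k)}=(a_k,b_k)$ and $w_k=(\bar a_k,\bar b_k)$.

*First pixel.* Let $a_0=\bar a_0=1$ and
$$
(1+t_k\gamma)a_{k+1}=a_k-q\big(a_k+(t_k-1)\bar a_k\big),\qquad
\bar a_{k+1}=\frac{a_{k+1}+t_k\bar a_k}{1+t_k}.
$$
For small $q$, induction gives
$$
0\le\bar a_k-a_k\le3qa_k,\qquad 1-1.04q\le a_{k+1}/a_k\le1-q .
$$
Indeed, the first bound implies the second, and then $\bar a_{k+1}-a_{k+1}\le0.51\cdot4.04\,qa_k\le3qa_{k+1}$. This pixel's contribution to $\xi(k)$ therefore lies in $[-5q^4a_k^2,0]$.

*Second pixel.* Let $d_0=0$. For $k\ge1$, let $d_k/(\theta a_k)$ run periodically through $1,\frac14,-1,-\frac14$. Put
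$$
\bar b_k=-\sum_{j\ge k}\rho_jd_{j+1},\qquad b_k=\bar b_k+d_k .
$$
Then $\bar b_0=b_0$, and $\bar b_k$ satisfies the recursion for $w_k$. The sum splits into two alternating series with decreasing terms, so $|\bar b_k|\le\frac54\theta a_k$ and $|b_k|\le\frac94\theta a_k$. The contribution to $\xi(k)$ is
$$
\tfrac14(1+\rho_k)d_{k+1}\big(d_k-(1+\rho_k)d_{k+1}\big).
$$
For even $k$ it is negative. For odd $k$ we have $d_{k+1}/d_k\in[\frac15,\frac14]$, so it is at least $\theta^2a_k^2/40>5q^4a_k^2$. The test thus fires exactly at odd $k$, which reproduces the prescribed $t_k$.

*Regularizer.* For $k\ge1$, (S1) requires the subgradient $v_k=(\gamma a_k,u_k)$, where the bounds above give $|u_k|\le8\theta a_k$. Define
$$
h(x)=\max\Big\{0,\ \sup_{k\ge1}\big(\tfrac\gamma2a_k^2+\langle v_k,x-x^{(k)}\rangle\big)\Big\}.
$$
This function is finite and convex. For $j\ne k$,
$$
\tfrac\gamma2(a_j-a_k)^2\ge48\theta^2\max\{a_j,a_k\}^2\ge u_k(b_j-b_k),
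$$
and the same holds with $(a_j,b_j)$ replaced by $(0,0)$. So the $j$th affine function attains the maximum at $x^{(j)}$, and $h(0)=0$. Hence $v_j\in\partial h(x^{(j)})$ and $\hat x=0$. The method follows the prescribed trajectory, and $\|x^{(k)}\|\ge a_k\ge(1-1.04q)^k$. ∎

### C. Proof of Theorem 2(c)

Choose $a\in(q,1)$ and a small $b>0$ such that
$$
H=\begin{pmatrix}a&-b&0\\-b&a&-b\\0&-b&a\end{pmatrix}
$$
satisfies $qI\prec H\prec I$, and let $A=H^{1/2}$. Choose $y$ so that $\nabla\ell(\hat x)=(-\beta,\Gamma,\Gamma)$ at $\hat x=(1,0,0)$, where $\Gamma>0$ is fixed last. Then $\hat x$ is the minimizer. Let $t_k=1/\bar\rho_k$.

*The free pixel.* We seek a trajectory with $e_k=(f_k,0,0)$ and $f_k>0$ for $k\ge1$. Put $\gamma_k=-(Hw_k)_1$ and $t=t_k$. For $k\ge1$ the iteration reads
$$
(1+t\beta)f_{k+1}=(1-a)f_k+(t-1)\gamma_k,\qquad
(1+t)\gamma_{k+1}=t\gamma_k-af_{k+1}.\tag{S5}
$$
The ratio $R_k=\gamma_k/f_k$ obeys $R_{k+1}=T_k(R_k)$, where
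$$
T_k(R)=\frac1{1+t}\Big(\frac{t(1+t\beta)R}{1-a+(t-1)R}-a\Big).
$$
We have $T_k(0)<0$, and $T_k(R)\ge1$ for $R\ge1$. Also $T_k(R)<t(1+t\beta)/(t^2-1)$ for all $R\ge0$.

The sequence $t_k$ is either eventually constant or tends to infinity with bounded increments. Since $\beta\ge2$, there is therefore $K\ge1$ with
$$
\beta(t_k^2-t_{k+1})\ge t_k(t_{k+1}-1)\qquad(k\ge K).\tag{S6}
$$
Set $R_K=1$. By the intermediate value theorem, choose successive preimages $R_{K-1},\dots,R_1\in(0,1]$. Start (S5) from $f_1=1$ and $\gamma_1=R_1$. Then $f_k,\gamma_k>0$ for all $k\ge1$, and $R_k\ge1$ for $k\ge K$.

By (S5), $f_{k+1}<f_k$ whenever $(t_k-1)R_k\le t_k\beta$. This holds for $k\le K$ because $R_k\le1$. For $k>K$ it follows from (S6) and the upper bound on $T_{k-1}$. So $f_k$ is strictly decreasing.

*Initialization.* The first iteration produces these values of $f_1$ and $\gamma_1$ if
$$
e_0=\Big(1+\beta-a-2\gamma_1,\ \ \frac{a(2+\beta-a)+2(1-a)\gamma_1}{b},\ \ S\Big).
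$$
Here $S>0$ is free, and all three entries are positive.

*The test.* Since $w_0=e_0$, we have $\xi(0)\le0$. Let $\Pi_k=\prod_{j<k}(1+\rho_j)^{-1}$. The last two entries of $w_k$ are $\Pi_k$ times those of $e_0$. By (S5) and $\inf_kR_k>0$, the quantities $\gamma_k$, $f_k$ and $(w_k)_1$ are $O(\Pi_k)$, with constants independent of $S$. The first row of $H^2$ is $(a^2+b^2,-2ab,b^2)$. Therefore, for $k\ge1$,
$$
\xi(k)=(f_{k+1}-f_k)\,\Pi_k\,\big(b^2S+O(1)\big),
$$
which is negative once $S$ is large.

The vectors $e_k,w_k$ are bounded independently of $\Gamma$. For large $\Gamma$, every proximal step therefore clamps pixels two and three to zero. The constructed trajectory is thus the actual one.

*Rate.* For $k\ge K$, (S5) gives $c\gamma_k\le f_{k+1}\le\gamma_k/\beta$ for some $c>0$, and hence
$$
\gamma_{k+1}\ge\frac{1-\rho_k/\beta}{1+\rho_k}\,\gamma_k .
$$
Both claims follow, because $\rho_k\to\rho_{\min}$, and $\rho_k\le\pi/(k+1)$ when $\rho_{\min}=0$. ∎

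## S-III. Proof of Theorems 3 and 4

### A. A common scalar recursion

For $a\in\{0,1\}$, consider
$$
x_{k+1}=x_k-\lambda\big(x_k+(t_k-1)w_k\big),\qquad
w_{k+1}=w_k+\frac{x_{k+1}-w_k}{t_k+a},\qquad x_0=w_0=1,\tag{S7}
$$
and put $J_k=(w_k-x_{k+1})(x_{k+1}-x_k)$.

For $a=1$, this is the unrestarted method (1) at eigenvalue $\lambda$, and the contribution to (3) is $\lambda^2J_k$.

For $a=0$, it is (7) with $z_k=\rho_kx_k+(1-\rho_k)w_k$, where $\rho_k=1/t_k$. The contributions to the two tests satisfy
$$
\lambda z_k(w_{k+1}-w_k)=\rho_k^2J_k,\qquad
\tfrac\lambda2(w_{k+1}^2-w_k^2)\le\lambda w_{k+1}(w_{k+1}-w_k)=(1-\lambda)\rho_k^2J_k .
$$

Let $t_k^\circ$ denote the schedule without a floor. In all cases $1\le t_k^\circ\le k+1$, and for large $k$,
$$
t_{k+1}^\circ-t_k^\circ=D(1/t_k^\circ),
$$
where $D$ is smooth near zero. The value $d=D(0)$ is $1/\pi$ for (2) and $1/2$ for (7). For (2), this holds because, with $u=1/(k+1)$, both $t_k^\circ-1/(\pi u)$ and $1/t_k^\circ$ are smooth in $u$, and the latter is locally invertible. In particular, $t_k^\circ\sim dk$.

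Set
$$
\eta=\sqrt q,\qquad \omega=\sqrt\lambda=\eta s,\qquad \tau=\eta k,\qquad \sigma_k=\rho_k/\eta .
$$
We will construct $p\ge0$, supported on an interval $[1,2B]$, such that
$$
\int J_k\,(1-\lambda)^n\,p(s)s^{-3}\,ds<0\qquad(k\ge0,\ n=0,1).\tag{S8}
$$
We give the initial error the spectral energy distribution $p(s)s^{-7}ds$ in Theorem 3, and $p(s)s^{-3}ds$ in Theorem 4. Then (S8) shows that no test ever fires.

The constants $B$, $T_0$ and $T$ below are chosen in this order. We then require $\rho_{\min}\le\eta/(T+3)$, so that the floor is inactive for $k\le T/\eta+1$. Finally we take $\eta$ small. Until Subsection G, constants written $C$ or $O(\cdot)$ do not depend on $T,\eta,k$ or $\rho_{\min}$.

### B. Choice of the spectrum

Bessel functions describe the continuous-time limit, as in [5]. Let $\nu=1/(2d)$ and
$$
W(\zeta)=\sum_{j\ge0}b_j(-\zeta^2)^j,\qquad b_0=1,\qquad b_j=\frac{b_{j-1}}{2j(2j+1/d)} .
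$$
This is a constant multiple of $\zeta^{-\nu}$ times the Bessel function of order $\nu$. We use the following classical facts [17]. For $\zeta>0$, $|W|<1$, and $W$ and $W'$ have no common zero. As $\zeta\to\infty$,
$$
W(\zeta)=C_\nu\zeta^{-\nu-1/2}\big(\cos(\zeta-\zeta_\nu)+O(1/\zeta)\big),\qquad C_\nu>0.
$$

Let $\chi$ equal zero for $s\le1$ and one for $s\ge2$, with
$$
\chi(s)=\frac{e^{-1/(s-1)}}{e^{-1/(s-1)}+e^{-1/(2-s)}}\quad(1<s<2).
$$
Put $Q(\tau)=\int\chi'(s)W(s\tau)^2ds$. This function is continuous and positive, strictly decreasing near zero, and less than $Q(0)=1$ for $\tau>0$. By the Riemann–Lebesgue lemma, $\tau^{2\nu+1}Q(\tau)$ has a positive finite limit.

Hence there is $\tau_0>0$ such that $Q(\tau')<Q(\tau)$ whenever $\tau\le\tau_0$ and $\tau'>\tau$. On $[\tau_0,\infty)$, the function $\tau^{2\nu+1}Q(\tau)$ lies between two positive constants. We can therefore fix $B\ge2$ with $Q(B\tau)<Q(\tau)$ for all $\tau>0$.

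Define $p(s)=\chi(s)-\chi(s/B)$. Integration by parts gives
$$
2\tau\int p(s)\,(WW')(s\tau)\,ds=Q(B\tau)-Q(\tau)<0\qquad(\tau>0).\tag{S9}
$$

### C. Times $\tau\le T$

If $\tau\le1/(4B)$, then $\lambda k^2\le\frac14$. Induction in (S7) gives $1\ge w_j\ge x_j\ge1-\lambda j^2\ge\frac34$ and $x_{j+1}<x_j$ for $j\le k$. Thus $J_k<0$ for every $s$.

For larger $\tau$, use the schedule $t_k^\circ$ and expand $x_k=\sum_jx_{k,j}(-\lambda)^j$, and likewise $w_k$. Then
$$
x_{k+1,j}=x_{k,j}+x_{k,j-1}+(t_k-1)w_{k,j-1},
$$
and induction gives $0\le w_{k,j}\le x_{k,j}\le k^{2j}/j!$.

Suppose that $w_{k,j-1}\sim b_{j-1}k^{2j-2}$, as is true for $j=1$. Summing gives $x_{k,j}\sim db_{j-1}k^{2j}/(2j)$. The bounded sequence $u_k=w_{k,j}/k^{2j}$ then satisfies
$$
u_{k+1}-u_k=\frac{2j+1/d}{k}\big(b_j-u_k+o(1)\big),
$$
so $u_k\to b_j$. By dominated convergence, with $\lambda=\zeta^2/k^2$,
$$
w_k\to W(\zeta),\qquad x_k,\ x_{k+1}\to W(\zeta)+d\zeta W'(\zeta),\tag{S10}
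$$
locally uniformly for $\zeta\in\mathbb C$.

It follows that $J_k=\lambda t_k\big(d\zeta W(\zeta)W'(\zeta)+o(1)\big)$, where $\zeta=s\tau$. Hence the integral in (S8), divided by $\eta^2t_k$, converges to $\frac d2\big(Q(B\tau)-Q(\tau)\big)$ as $\eta\to0$, uniformly for $1/(4B)\le\tau\le T$. By (S9), (S8) holds for all $\tau\le T$ once $\eta$ is small.

### D. Approximation by a single wave

Write $\omega=\sin\phi$ and define
$$
Z_k=X_k+iY_k=e^{i\phi}\big(x_k\cos\phi+i\omega(t_k-1)w_k\big).
$$
Then $X_k=x_{k+1}$ and $Y_k=(x_k-x_{k+1})\cot\phi$. For $\sigma_k\le1$, this gives
$$
J_k\cot\phi=X_kY_k-\frac{\sigma_k}{s}Y_k^2+O(\eta\sigma_k)|Z_k|^2 .\tag{S11}
$$
Substitution in (S7) gives the exact recursion
$$
Z_{k+1}=e^{i\phi}\cos\phi\,\Big[X_k+i\,\frac{t_{k+1}-1}{t_k+a}\Big(Y_k+a\,\frac{Y_k-X_k\tan\phi}{t_k-1}\Big)\Big].
$$
Let $\rho=\rho_k$ and $\Delta=t_{k+1}-t_k$. The bracket has the form $(1+\alpha)Z_k+\beta\bar Z_k$, where $\alpha$ and $\beta$ are $\rho$ times smooth functions of $(\rho,\omega,\Delta)$. Both $-\alpha$ and $\beta$ equal $\frac12(1-\Delta)\rho+O(\rho(\rho+\omega))$.

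**Lemma 1.** *For $T$ large and $\eta$ small, there are functions $V_k(s)=e^{\psi_k(s)}$ on $[1,2B]$ such that, for $\tau\ge T$,*
$$
|Z_k-V_k|\le\frac{2\sigma_k}{5s}|V_k|,\qquad
|\psi_k^{(n)}|\le C\tau\quad(1\le n\le9),\qquad
\operatorname{Im}\psi_k'\ge\tau/2 .
$$

*Proof.* We remove the $\bar Z$ term by a near-identity change of variables, a standard device in asymptotic integration [16].

*Without a floor.* Here $\Delta=D(\eta\sigma)$, and the next value of $\sigma$ is $\sigma_+=\sigma/(1+\eta\sigma D(\eta\sigma))$. For a smooth function $m(s,\sigma,\eta)$, put $V=Z-m\bar Z$ and $m_+=m(s,\sigma_+,\eta)$. Then
$$
V_{k+1}=\Lambda V_k+\eta\,\mathcal E\cos\phi\;\bar Z_k,
$$
where
$$
\Lambda=\cos\phi\,\big(e^{i\phi}(1+\alpha)-e^{-i\phi}m_+\bar\beta\big),
$$
$$
\eta\,\mathcal E=e^{i\phi}\big(m(1+\alpha)+\beta\big)-e^{-i\phi}m_+(1+\bar\alpha+m\bar\beta).
$$
The last expression vanishes at $\eta=0$, so $\mathcal E$ is smooth in $(s,\sigma,\eta)$.

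For $m=0$ we have $\mathcal E=O(\sigma)$. Adding $m_j(s,\eta)\sigma^j$ to $m$ changes $\mathcal E$ by $2is\,m_j\sigma^j+O(\sigma^{j+1})$. Since $s\ge1$, we can choose $m_1,\dots,m_9$ successively so that $\mathcal E$ is $\sigma^{10}$ times a smooth function. This gives
$$
m=\frac{i(1-d)\sigma}{4s}+O(\sigma(\sigma+\eta)),\qquad
\log\Lambda=\eta\big(is+O(\sigma+\eta)\big),\tag{S12}
$$
$$
|\Lambda|=\cos\phi\,\big(1-\tfrac12(1-d)\rho+O(\rho(\sigma+\eta))\big).\tag{S13}
$$
By smoothness, the remainder bounds also hold after differentiation in $s$.

Start at $k_0=\lceil T_0/\eta\rceil$. Since $\sigma_k\asymp1/\tau$, a large $T_0$ makes $\sigma_k$ small for all $k\ge k_0$. By (S10) and Cauchy's estimates, as $\eta\to0$, $Z_{k_0}$ converges with all its $s$-derivatives to
$$
W+d\zeta W'+id\zeta W\qquad\text{at }\zeta=sT_0 .
$$
This limit never vanishes. So $\psi_{k_0}=\log V_{k_0}$ has bounded real part and bounded derivatives.

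For $k\ge k_0$,
$$
\psi_{k+1}=\psi_k+\log\Lambda+\eta\sigma_k^{10}K(s,\sigma_k,\eta,\operatorname{Im}\psi_k),\tag{S14}
$$
where $K$ is smooth and periodic in its last argument. Let $n\le9$, and suppose the derivatives of orders $1,\dots,n-1$ are $O(\tau)$. The chain rule gives
$$
|\psi_{k+1}^{(n)}|\le(1+C\eta\sigma_k^{10})|\psi_k^{(n)}|+C\eta(1+\sigma_k^{10}\tau^n).
$$
Since $\sum_k\eta\sigma_k^{10}\le C$ and $\sigma_k^{10}\tau^n\le C$, we obtain $\psi_k^{(n)}=O(\tau)$.

By (S12), $\operatorname{Im}(\log\Lambda)'\ge\frac34\eta$. The $s$-derivatives of the last term in (S14) have a bounded sum over $k$. Thus $\operatorname{Im}\psi_k'\ge\frac34\tau-C\ge\tau/2$ for $\tau\ge T$. The bound on $Z_k-V_k=m\bar Z_k$ follows from (S12).

*With a floor.* Let $k_*$ be the first index with $t^\circ_{k_*}\ge1/\rho_{\min}$, and let $\sigma_*=\rho_{\min}/\eta$. For $k\le k_*$, keep the functions $V_k$ of the schedule without a floor. The floor changes $Z_{k_*}$ and $\sigma_{k_*}$ by relative amounts $O(\eta\sigma_*)$.

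For $k\ge k_*$, we have $\Delta=0$. By the implicit function theorem, the equation $\mathcal E=0$ with $m_+=m$ has a smooth solution
$$
m_*=\frac{i\sigma_*}{4s}+O(\sigma_*(\sigma_*+\eta)).
$$
With the corresponding $\Lambda_*$,
$$
Z_k-m_*\bar Z_k=\Lambda_*^{k-k_*}\big(Z_{k_*}-m_*\bar Z_{k_*}\big).
$$
Define $V_k=\Lambda_*^{k-k_*}V_{k_*}$. The derivative bounds persist because $\log\Lambda_*$ also satisfies (S12). Evaluating $m$ at $k_*$, we get
$$
\frac{|Z_k-V_k|}{|V_k|}\le|m_*|+|m-m_*|+O(\sigma_*(\sigma_*+\eta))
=\frac{(1+d)\sigma_*}{4s}+O(\sigma_*(\sigma_*+\eta)).
$$
Since $(1+d)/4\le\frac38<\frac25$ and $\sigma_*\le1/T$, the lemma follows. ∎

### E. Cancellation of the oscillations

As $k$ grows, the energy concentrates near $s=1$. The next lemma shows that the flat edge of $p$ preserves cancellation despite this.

**Lemma 2.** *Let $\tau\ge1$, and let $\psi$ be smooth on $[1,2B]$, with $|\psi^{(n)}|\le C_1\tau$ for $1\le n\le9$ and $\operatorname{Im}\psi'\ge\tau/2$. Then*
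$$
\Big|\int pe^{2\psi}ds\Big|\le C\tau^{-2}\int p\,|e^{2\psi}|\,ds,
$$
*where $C$ depends only on $C_1$ and $B$.*

*Proof.* Write $F=p|e^{2\psi}|=e^{-\Phi}$. Let $\|\cdot\|_r$ be the $L^r$ norm for the probability measure proportional to $F\,ds$. Let $\delta(s)$ be the distance to the nearer endpoint. The formula for $p$ gives $|(\log p)^{(n)}|\le C\delta^{-n-1}$.

For $u\le c\tau^{-1/2}$ with $c$ small,
$$
F(1+u)\le Ce^{-1/(2u)+2C_1\tau u}F(1+2u)\le Ce^{-1/(4u)}F(1+2u),
$$
and the analogous bound holds at the right endpoint. Hence the region $\delta\le c\tau^{-1/2}$ contributes at most $C_r\int F$ to $\int\delta^{-r}F$. It follows that $\|1/\delta\|_r\le C_r\tau^{1/2}$ for every finite $r$, and so
$$
\|\Phi^{(n)}\|_r\le C_r\tau^{(n+1)/2}\le C_r\tau^{3n/4}\qquad(2\le n\le8).
$$

For integer $r\ge1$, integration by parts gives
$$
\int(\Phi')^{2r}F=(2r-1)\int(\Phi')^{2r-2}\Phi''F .
$$
Hölder's inequality then yields $\|\Phi'\|_{2r}^2\le(2r-1)\|\Phi''\|_r$. So the bound $C_r\tau^{3n/4}$ holds for $n=1$ as well.

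The ratio $F^{(n)}/F$ is a linear combination of products of derivatives of $\Phi$ with total order $n$. Hölder's inequality therefore gives
$$
\int|F^{(n)}|\le C\tau^{3n/4}\int F\qquad(n\le8).
$$
Now integrate $\int Fe^{2i\operatorname{Im}\psi}$ by parts eight times. There are no boundary terms, and $\tau/\operatorname{Im}\psi'$ has bounded derivatives through order eight. The result is at most $C\tau^{-8}\tau^6\int F$ in modulus. ∎

Lemma 2 remains valid with an additional positive weight whose logarithm has bounded derivatives, since the weight can be absorbed into $\psi$.

### F. Times $\tau\ge T$

Use $XY=\frac12\operatorname{Im}Z^2$ and $Y^2=\frac12(|Z|^2-\operatorname{Re}Z^2)$ in (S11). Lemma 1 gives
$$
J_k\cot\phi\le\tfrac12\operatorname{Im}V_k^2+\frac{\sigma_k}{2s}\operatorname{Re}V_k^2
-\frac{\sigma_k}{10s}|V_k|^2+C\sigma_k(\sigma_k+\eta)|V_k|^2 .
$$
Multiply by $\eta^{-1}\tan\phi\,(1-\lambda)^np(s)s^{-3}$ and integrate. By Lemma 2, the first two terms contribute at most $C\tau^{-2}\int p|V_k|^2$. Also $1/(2\tau)\le\sigma_k\le C/T$. Hence the integral in (S8) is at most
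$$
-\eta\sigma_k\big(c_1-C(T^{-1}+\eta)\big)\int p|V_k|^2ds,
$$
where $c_1>0$ depends only on $B$. This is negative for $T$ large and $\eta$ small, which completes the proof of (S8).

### G. Size of the error

All constants are now absolute. We have $x_{k+1}=X_k$, and for $a=0$ we have $w_{k+1}=(\sigma_k/s)Y_k\cos\phi$. By Lemmas 1 and 2, for $\tau\ge T$,
$$
\|x^{(k+1)}\|^2\asymp\int p|V_k|^2ds\quad(a=1),\qquad
\|w^{(k+1)}\|^2\asymp\int p\,\sigma_k^2|V_k|^2ds\quad(a=0).
$$

By (S14), $|V_k|$ is comparable to the product of the factors $|\Lambda|$. Before the floor, (S13) applies with $\frac12(1-d)\rho_j\sim\frac{1-d}{2d}\cdot\frac1j$. The coefficient $\frac{1-d}{2d}$ is less than $2$ for $a=1$, and less than $1$ for $a=0$.

On the floor, $|\Lambda_*|^2$ is the determinant of one step of (S7), namely $(1-\lambda)/(1+\rho_{\min})$. Moreover $(1+\rho_{\min})^{k_*}\le C$. Therefore $U_k=|V_k|$ for $a=1$, and $U_k=\sigma_k|V_k|$ for $a=0$, satisfy
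$$
c\,\tau^{-2}\le U_k\Big(\frac{1+\rho_{\min}}{1-\lambda}\Big)^{k/2}\le C .
$$
Since $p$ is positive on $(1,2B)$ and $\lambda=qs^2$, this proves (5). Restricting the integral to $s\le\sqrt2$ proves (6) for $k\ge T/\eta+1$.

For $\tau\le1/(4B)$, (6) follows from $w_k\ge x_k\ge\frac34$. For the remaining indices it follows from (S10), because both limit functions have isolated zeros, so their weighted norms are bounded below on compact intervals of $\tau$.

### H. Finite dimension

The test values for $k<N$, and the squared errors for $k\le N$, are integrals of polynomials in $\lambda$ of degree at most $2N+2$. Gauss quadrature for our spectral distribution, with $N+2$ nodes, integrates them exactly. Its weights are positive and its nodes lie in $(q,4B^2q)\subset(q,1)$.

Take the nodes as the diagonal of $H$, and the square roots of the weights as the starting point. Append two pixels with eigenvalues $q$ and $1$ and zero initial error. The resulting problem has dimension $N+4$ and the required properties. ∎
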